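\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}^{\infty}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\n}{\mathsf{n}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Err}{\operatorname{Err}}
\title{A Lie bracket criterion for learning Fokker-Planck transition densities from a Gaussian base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Conditional normalizing flows for Fokker-Planck equations place the Dirac initial condition in a Gaussian base distribution and learn a map that is regular at time zero. We determine when this is possible. To a diffusion in $\R^d$ satisfying H\"ormander's condition we attach two integers $Q$ and $N\ge d$, computed from Lie brackets. We prove that at short times the smallest region of probability $1-\delta$ has volume of order $t^{Q/2}\log^{N/2}(1/\delta)$. If $N=d$, an affine map and at most $d-1$ explicit coupling layers make the transition law Gaussian up to $\mathcal O(\sqrt t)$ in total variation. If $N>d$, the short-time error of every regular flow exceeds a positive constant that depends neither on the Gaussian base nor on the size of the network. This case includes the Lorenz 96 model forced at two adjacent sites, and we give a rescaled architecture that avoids the obstruction. For nondegenerate noise the singularity is removed exactly: the Knothe-Rosenblatt map onto the law of the linearized equation is $C^\infty$ up to $t=0$ near the initial state. Finally, we find the sharp range of time weights for which the residual loss controls the error. The weights proposed for the method lie outside this range.
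\end{abstract}

\section{Introduction}

The law of a diffusion evolves by a Fokker-Planck equation (FPE). Forecasting, filtering and likelihood-based inference need this law for many initial distributions. By linearity, all these solutions are encoded in the transition probability density function (PDF). That kernel collapses to a Dirac mass as $t\to0$, and any method that approximates it must deal with the singularity.

Normalizing flows are natural FPE solvers, since their outputs are probability densities \cite{TWL,FZZ}. Saporiti and Nobile \cite{SN} and Zeng, Wan, Wang, Nobile and Zhou \cite{source} adapt them to transition PDFs by moving the singularity into a Gaussian base distribution. The network then represents a map that is regular at $t=0$. In \cite{source} the base is the law of the linearized stochastic differential equation (SDE). This choice is supported there by a total variation estimate for constant nondegenerate noise, and the flow is trained on a time-weighted residual.

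Three questions remain open. For which diffusions can a Gaussian base absorb the singularity? Is the map that remains to be learned smooth at $t=0$? Does a small weighted residual imply a small error? The first question matters because noise is often degenerate: oscillators are forced through their velocities, and fluid models through a few modes.

Gaussian short-time approximations are known for particular classes. These include elliptic diffusions \cite{AS}, systems in which one bracket with the drift reaches all unforced directions \cite{IB}, and triangular chains \cite{DM,Pig}. In the other direction, small-time limits of hypoelliptic kernels are described by nilpotent models \cite{CHT}, and they can be non-Gaussian \cite{Per}. A non-Gaussian limit in one coordinate system does not rule out a flow, because a flow is free to change coordinates. We know of no earlier necessary and sufficient condition.

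Two works are closest to our arguments. F\"oldes and Herzog \cite{FH} rescale equations with polynomial drift and additive noise coordinate by coordinate. They use lexicographically ordered pairs of exponents to obtain laws of the iterated logarithm. We use the same type of ordering, applied to Lie brackets so that it is independent of coordinates. Draxler et al.\ \cite{Dra} show that flows with constant Jacobian determinant are not universal, and tail obstructions for Lipschitz flows appear in \cite{Jai}. Our lower bound also rests on volumes. Its main step is to compute the relevant volume growth for every H\"ormander diffusion.

We answer the three questions as follows.

First, we prove a dichotomy governed by one integer $N$ (Theorems~\ref{thm:vol} and~\ref{thm:main}). A Gaussian base with a regular flow is accurate as $t\to0$ if and only if $N=d$. The same condition decides whether such flows can approximate the solution operator uniformly in time and in the initial distribution (Theorem~\ref{thm:op}). In regions of constant rank it reads $[\Delta_i,\Delta_j]\subset\Delta_{i+j}$, where $\Delta_k$ is spanned by the noise fields and their first $k$ brackets with the drift.

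Second, for nondegenerate noise we show that the exact Knothe-Rosenblatt (KR) map onto the linearized law is smooth up to $t=0$ in the original variables (Theorem~\ref{thm:KR}). An exact map can start from the identity only if the diffusion matrix is constant.

Third, we identify the time weights for which the residual loss bounds the total variation error (Theorem~\ref{thm:loss}). For nondegenerate noise the critical weights are $t^{d/2+1}$ and $t^{d+1}$, one power below those of \cite{source}.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:flow} treats the base and the flow, and Section~\ref{sec:loss} the loss. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem setup and reformulation}\label{sec:setup}

Let $W$ be an $m$-dimensional Wiener process and let
\begin{equation}\label{sde}
\dd X_t=f(X_t)\,\dd t+g(X_t)\,\dd W_t,\qquad X_0=x_0\in\R^d .
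\end{equation}
The matrix $g$ may have any rank. We assume that $f$ and $g$ are smooth and bounded, with bounded derivatives of all orders. Changing them away from $x_0$ changes the law of $X_t$ by $\mathcal O(t^k)$ in total variation, for every $k$. Theorems~\ref{thm:vol} and~\ref{thm:main} therefore extend to nonexplosive equations with unbounded smooth coefficients.

The transition PDF $p_t=p(\cdot,t|x_0)$ solves
\[
\partial_tp=\mathcal L^*p:=-\nabla\cdot(fp)+\tfrac12\nabla\cdot\nabla\cdot(ap),\qquad a=gg^\top,
\]
with initial value $\delta_{x_0}$. An initial law $\mu$ produces the solution $\int p(\cdot,t|x_0)\,\mu(\dd x_0)$. For an approximate kernel $q$ and a compact set $\Omega_0$ of initial states, put
\[
\Err(q)=\sup_{0<t\le1}\ \sup_{x_0\in\Omega_0}\|q(\cdot,t|x_0)-p(\cdot,t|x_0)\|_{\TV}.
\]
By convexity, this is the largest error of the reconstructed solution over all $t\in(0,1]$ and all initial laws on $\Omega_0$.

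\subsection{Notation}

We write $|A|$ for Lebesgue measure and $\|p-q\|_{\TV}=\frac12\int|p-q|$. The normal density is $\mathcal N(\cdot;b,\Sigma)$, and $\gamma_t=\mathcal N(\cdot;0,tI)$ in any dimension. Unless stated otherwise, $x_0$ is fixed, and constants may depend on $f$, $g$ and $x_0$.

A \emph{Gaussian flow} is a density
\[
q(x)=\mathcal N(T(x);b,\Sigma)\,|\det\nabla T(x)|,
\]
where $T$ is a $C^1$ diffeomorphism of $\R^d$. Its \emph{distortion} on a set $U$ is $\sup_U|\det\nabla T|/\inf_U|\det\nabla T|$. In a conditional flow, $b$, $\Sigma$ and $T$ depend on $(x_0,t)$. We call it \emph{regular} if, for each $x_0$, the function $(x,t)\mapsto\det\nabla_xT$ extends continuously and without zeros to $t=0$. Nothing is required of $b$ and $\Sigma$. The architecture of \cite{source} is regular for every depth, width and choice of parameters.

\subsection{Two integers attached to the dynamics}

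Let $V_1,\dots,V_m$ be the columns of $g$, and let $V_0=f-\frac12\sum_{j\ge1}(\nabla V_j)V_j$ be the Stratonovich drift. A \emph{bracket} is a formal iterated Lie bracket of the letters $V_0,\dots,V_m$, single letters included. For a bracket or a word $B$, define its \emph{noise count} and \emph{weight} by
\[
\n(B)=\#\{\text{letters other than }V_0\},\qquad \w(B)=\n(B)+2\,\#\{\text{letters }V_0\}.
\]
A \emph{frame} at $x_0$ is a list of brackets $B_1,\dots,B_d$, each with $\n(B_i)\ge1$, whose values at $x_0$ form a basis of $\R^d$. The parabolic H\"ormander condition says that a frame exists. We assume it at every initial state considered.

A frame is \emph{minimal} if its total weight is least and, among frames of that weight, its total noise count is largest. Fix a minimal frame and put
\[
w_i=\w(B_i),\quad n_i=\n(B_i),\qquad Q=\sum_{i=1}^dw_i,\qquad N=\sum_{i=1}^dn_i,\qquad D_t=\operatorname{diag}(t^{w_i/2}).
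\]
The integers $Q$ and $N$ are invariant under changes of coordinates, and $N\ge d$. The first is the usual homogeneous dimension. If $a(x_0)$ is invertible, then $Q=N=d$.

\section{The conditional normalizing flow}\label{sec:flow}

\subsection{When does a Gaussian base suffice?}

The two integers describe the size of the smallest prediction region,
\[
v(t,\delta)=\inf\{|A|:\ \PP(X_t\notin A)\le\delta\}.
\]

\begin{theorem}\label{thm:vol}
There are $c,C,\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$ and all sufficiently small $t$,
\[
c\,t^{Q/2}\log^{N/2}(1/\delta)\le v(t,\delta)\le C\,t^{Q/2}\log^{N/2}(1/\delta).
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:vol}.\medskip

For a Gaussian law the exponent of the logarithm is $d/2$, and a map of bounded distortion cannot change it. Our main result shows that this is the only obstruction.

\begin{theorem}\label{thm:main}
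\textup{(i)} Suppose $N=d$. There are a positive definite matrix $\Gamma$ and a polynomial map $y(x,t)$ with the following properties. For each $t\ge0$, $y(\cdot,t)$ is an affine map followed by at most $d-1$ additive coupling layers. The flow $q_t$ with map $y(\cdot,t)$ and base $\mathcal N(\cdot;0,D_t\Gamma D_t)$ is regular, and
\[
\|q_t-p_t\|_{\TV}\le C\sqrt t,\qquad 0<t\le1 .
\]
\textup{(ii)} Suppose $N>d$. There is $C$, depending only on $f$, $g$ and $x_0$, with the following property. If $U$ is a neighborhood of $x_0$ and $q_t$ are any Gaussian flows of distortion at most $\Lambda$ on $U$, then
\begin{equation}\label{floor}
\liminf_{t\to0}\|q_t-p_t\|_{\TV}\ge\exp\bigl(-C\Lambda^{2/(N-d)}\bigr).
\end{equation}
In particular, there is a single constant $c_*>0$ such that $\liminf_{t\to0}\|q_t-p_t\|_{\TV}\ge c_*$ for every regular flow.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.\medskip

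When $N>d$, neither a larger network nor a better Gaussian brings the error below $c_*$. Taking $T$ independent of $t$ shows that no Gaussian likelihood approximation is asymptotically exact in any coordinate system. Estimate \eqref{floor} also covers a fixed number of the coupling layers of \cite{source} fed with singular inputs such as $(x-x_0)/\sqrt t$, because their scale factors lie in a fixed compact subset of $(0,\infty)$.

The criterion is easy to check. Write $\ad_{V_0}V=[V_0,V]$ and
\[
\Delta_k=\operatorname{span}\{\ad_{V_0}^{\,l}V_j:\ 0\le l\le k,\ 1\le j\le m\}.
\]

\begin{proposition}\label{prop:crit}
We have $N=d$ at $x_0$ if and only if, for every bracket $B$ with $\n(B)\ge2$,
\begin{equation}\label{crit}
B(x_0)\in\operatorname{span}\{\ad_{V_0}^{\,l}V_j(x_0):\ 2l+1<\w(B),\ j\ge1\}.
\end{equation}
If the $\Delta_k$ have constant rank on an open set, then $N=d$ throughout that set if and only if $[\Delta_i,\Delta_j]\subset\Delta_{i+j}$ there for all $i,j\ge0$.
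\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:alg}.

\subsection{Architecture of the flow}\label{sec:arch}

The map $y$ can be built for every H\"ormander diffusion. It is a space-time version of the privileged coordinates of control theory \cite{Bel,BS}.

Put $o=(x_0,0)$, $\bar V_0=\partial_t+V_0$ and $\bar V_j=V_j$ for $j\ge1$. Replacing $V_0$ by $\bar V_0$ does not change any bracket that contains a noise letter. Let $B_0=\bar V_0$, with $w_0=2$ and $n_0=0$. Let $\ell_0=t$, and let $\ell_1,\dots,\ell_d$ be the coordinates of $x-x_0-tV_0(x_0)$ in the basis $B_1(x_0),\dots,B_d(x_0)$. For a multi-index $\alpha=(\alpha_0,\dots,\alpha_d)$, write
\[
B^\alpha=B_1^{\alpha_1}\cdots B_d^{\alpha_d}B_0^{\alpha_0},\qquad \ell^\alpha=\prod_j\ell_j^{\alpha_j},\qquad \w(\alpha)=\sum_j\alpha_jw_j .
\]
For $1\le i\le d$, define $y_i$ as the linear combination of the monomials $\ell^\beta$ with $\w(\beta)\le w_i$ that satisfies
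\begin{equation}\label{interp}
B^\alpha y_i(o)=\begin{cases}1,&\alpha=e_i,\\0,&\alpha\ne e_i,\end{cases}\qquad\text{for all $\alpha$ with }\w(\alpha)\le w_i ,
\end{equation}
where $e_i$ is the $i$th unit multi-index. For a word $I=(i_1,\dots,i_k)$, put $\bar V_I=\bar V_{i_1}\cdots\bar V_{i_k}$. With $W^0_s=s$, let
\[
W^I=\int_{0<s_1<\dots<s_k<1}\circ\,\dd W^{i_1}_{s_1}\cdots\circ\dd W^{i_k}_{s_k}.
\]

\begin{proposition}\label{prop:chart}
System \eqref{interp} has a unique solution. The map $y(\cdot,t)$ is an affine map followed by at most $d-1$ additive coupling layers, and its Jacobian determinant is a nonzero constant independent of $t$. As $t\to0$, the law of $D_t^{-1}y(X_t,t)$ converges in total variation to the law of the vector $F$ given by
\begin{equation}\label{F}
F_i=\sum_{\w(I)=w_i,\ \n(I)\le n_i}\bar V_Iy_i(o)\,W^I .
\end{equation}
The Malliavin matrix of $F$ is almost surely invertible. If $N=d$, then $F$ is a centered Gaussian vector.
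\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:chart}.\medskip

When $N>d$, this suggests applying the dilation $D_t^{-1}$ before the trainable layers. A \emph{dilated flow} has the standard Gaussian as its base and a map of the form
\[
x\longmapsto K\bigl(D_t^{-1}y(x,t);\,x_0,\sqrt t\bigr),
\]
where $K$ is smooth on $\R^d\times\Omega_0\times[0,1]$ and is a diffeomorphism in its first argument.

\begin{theorem}\label{thm:op}
Suppose that one list of brackets is a minimal frame at every point of a neighborhood of the nonempty compact set $\Omega_0$.

\textup{(i)} The infimum of $\Err(q)$ over regular flows is zero if and only if $N=d$. In that case it suffices to use maps that are $C^\infty$ in $(x,x_0,t)$ up to $t=0$.

\textup{(ii)} The infimum of $\Err(q)$ over dilated flows is always zero.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:op}.\medskip

The hypothesis holds locally wherever $Q$ and $N$ are constant, since a frame remains a frame at nearby points.

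\subsection{Exact removal of the singularity for nondegenerate noise}

Suppose now that $a$ is uniformly positive definite. The base used in \cite{source} is $\mathcal N(\cdot;b_t,\Sigma_t)$, where
\[
b_t=x_0+\int_0^te^{s\nabla f(x_0)}f(x_0)\,\dd s,\qquad \Sigma_t=\int_0^te^{s\nabla f(x_0)}a(x_0)e^{s\nabla f(x_0)^\top}\dd s .
\]
Let $T(\cdot;x_0,t)$ be the KR map from $p_t$ to this base, that is, the increasing lower triangular transport. Let $S_k$ be the squared distance, in the Riemannian metric $a^{-1}$, from $x_0$ to the affine subspace $\{z:z_1=x_1,\dots,z_k=x_k\}$.

\begin{theorem}\label{thm:KR}
\textup{(i)} There is a neighborhood $\mathcal U$ of the diagonal of $\R^d\times\R^d$ such that $T$ extends to a $C^\infty$ function of $(x,x_0,t)\in\mathcal U\times[0,1]$. At $t=0$ it equals $x_0+LR(x;x_0)$. Here $L$ is the Cholesky factor of $a(x_0)$, and $R$ is the increasing lower triangular map with $R_1^2+\dots+R_k^2=S_k$ for all $k$.

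\textup{(ii)} If $a$ is constant, then $T=x+t\,G(x,x_0,t)$ with $G\in C^\infty(\R^d\times\R^d\times[0,1])$.

\textup{(iii)} Conversely, let $O$ be open and connected. Suppose that for each $x_0\in O$ some family of diffeomorphisms carries $p_t$ to $\mathcal N(\cdot;b_t,\Sigma_t)$ and tends to the identity in $C^1_{\rm loc}$ as $t\to0$. Then $a$ is constant on $O$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:KR}.\medskip

For additive noise, part (ii) justifies the design of \cite{source}. The density blows up as $t\to0$, but every derivative of the map to be learned stays bounded on compact sets. For state-dependent noise, part (iii) shows that imposing the identity at $t=0$ excludes every exact map, and part (i) gives a valid replacement near $x_0$.

The components of $R$ are analogues of the signed roots of likelihood theory \cite{BG}. The one-dimensional step of the proof is related to uniform expansions of distribution functions \cite{Tem}. Finite-order polynomial perturbations of Gaussians were used to approximate SDE increments in \cite{Dav}.

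\section{The time-weighted loss}\label{sec:loss}

We return to general H\"ormander diffusions. Call $q\in C^{2,1}(\R^d\times(0,1])$ \emph{admissible} if each $q_t$ is a PDF and $\|q_t-p_t\|_{\TV}\to0$ as $t\to0$. This is the initial condition that a suitable base enforces. Let $r=\partial_tq-\mathcal L^*q$, fix $\omega\ge0$, and set
\[
\mathcal J_s(q)=\int_0^1t^s\int_{\R^d}|r|^2\bigl(t^{Q/2}+\omega\,t^{Q}q\bigr)\,\dd x\,\dd t .
\]
The two terms correspond to uniform collocation points and to points drawn from the model. The weights of \cite{source} are those with $Q=d$ and $s=2$. We have idealized the loss used there in two ways: the uniform part covers all of $\R^d$, and the adaptive part samples the current model.

\begin{theorem}\label{thm:loss}
\textup{(i)} If $s<1$ and $0<\nu<\frac12$, there is $C$ such that every admissible $q$ satisfies
\[
\sup_{0<t\le1}\|q_t-p_t\|_{\TV}\le C\,\mathcal J_s(q)^{\nu}.
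\]
\textup{(ii)} Let $s\ge1$ and $N=d$. Let $\tilde p$ be the FPE solution for any initial PDF in $C_c^\infty(\R^d)$, and let $\tau\in(0,1)$. Then there are admissible $q$ that equal $\tilde p$ for all $t\ge\tau$ and have arbitrarily small $\mathcal J_s(q)$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:loss}.\medskip

Under the hypothesis of Theorem~\ref{thm:op}, the constant in (i) is uniform on $\Omega_0$. By Jensen's inequality, the solution reconstructed from a bounded initial PDF $p_0$ then has error at most $C(\|p_0\|_\infty\int_{\Omega_0}\mathcal J_s\,\dd x_0)^\nu$ at all times in $(0,1]$.

For nondegenerate noise, the residual of the linearized Gaussian is bounded by that Gaussian times $t^{-1/2}$ times a polynomial in $|x-x_0|/\sqrt t$. Its loss is therefore finite for $s>0$. Any $s\in(0,1)$ thus gives a loss that is finite at the base and controls the error.

The failure at $s=2$ already occurs within the architecture of \cite{source}. Take $f=0$, $g=I$ and $d\ge2$. With constant conditioner outputs, $2n$ of its coupling layers can shift the first coordinate of the base by
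\[
\mu_n(t)=\frac1n\sum_{k=1}^n\tanh(2^kt).
\]
Then $r=-\mu_n'\partial_1q$, so $\mathcal J_2=C\int_0^1t\,(\mu_n')^2\,\dd t$. Since $0\le t\mu_n'\le C/n$ and $\int\mu_n'\le1$, the loss is $\mathcal O(1/n)$. Yet $\mu_n(t)\to1$ for every $t>0$, so the flows converge to the transition PDF of a different initial state. This is compatible with the good numerical results in \cite{source}, since an optimizer need not find these parameters.

\section{Examples}\label{sec:ex}

\subsection{Oscillators and triangular chains}

Consider $\dd X'=X''\dd t$ and $\dd X''=h(X)\dd t+\sigma(X)\dd W$, with $\sigma$ invertible. Here $\Delta_0$ is involutive and $\Delta_1=\R^d$, so $N=d$ and $Q=2d$. A Gaussian base works, and the uniform part of the loss should carry a weight $t^{d+s}$ with $s<1$.

More generally, the criterion holds when the $\Delta_k$ have constant rank, are involutive, and eventually span $\R^d$. This is the condition for feedback linearization \cite{JR}, and it covers the chains of \cite{DM,Pig}.

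\subsection{Chains with a quadratic term}

The system
\[
\dd X_1=\dd W,\qquad \dd X_2=X_1\dd t,\qquad \dd X_3=(X_2+X_1^2)\dd t
\]
has a controllable linearization at every point, so the linearized base is nondegenerate. However, $[V_1,[V_1,V_0]]=2\partial_3\notin\Delta_1$. Hence $Q=8$ and $N=4>d$, and no Gaussian base works with a regular flow.

In contrast, take
\[
\dd X_1=\dd W,\qquad \dd X_2=X_1\dd t,\qquad \dd X_3=X_2\dd t,\qquad \dd X_4=(X_3+X_2^2)\dd t .
\]
Up to sign, the fields $\ad_{V_0}^{\,l}V_1$ for $l=0,1,2,3$ are $\partial_1$, $\partial_2$, $\partial_3+2x_2\partial_4$ and $(1-2x_1)\partial_4$. Where $x_1\ne\frac12$, the criterion holds although $\Delta_2$ is not involutive. The criterion is therefore strictly weaker than feedback linearizability.

\subsection{The Lorenz 96 model}

Let $d\ge5$ and $f_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\mathrm{const}$, with cyclic indices, and let $V_1=\partial_1$, $V_2=\partial_2$. Since $[\partial_i,[\partial_{i+1},V_0]]=-\partial_{i+2}$, H\"ormander's condition holds everywhere. The space $\Delta_1$ is spanned by
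\[
\partial_1,\qquad\partial_2,\qquad x_{d-1}\partial_d-x_2\partial_3,\qquad (x_4-x_1)\partial_3-x_3\partial_4 .
\]
If $x_3x_{d-1}\ne0$, it does not contain $[V_1,[V_2,V_0]]=-\partial_3$, which has weight $4$. So \eqref{crit} fails, and Theorem~\ref{thm:main}(ii) applies at almost every initial state.

\section{Conclusion}\label{sec:concl}

A Gaussian base with a regular flow absorbs the Dirac singularity of a H\"ormander diffusion exactly when $N=d$. Otherwise the polynomial coordinates and the dilation can be placed before the trainable layers. For nondegenerate noise the exact map is smooth up to time zero near the initial state. When $N=d$, the loss $\mathcal J_s$ controls the error exactly for $s<1$.

Some questions are not settled here. We do not know whether the dependence on $\Lambda$ in \eqref{floor} is optimal. The positive parts of Theorem~\ref{thm:op} concern smooth maps and give no network sizes. We have not analyzed optimization error or the sampling error of the loss.

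\appendix

\section{Proofs of the results on the base distribution}

Let $H$ be the Cameron-Martin space on $[0,1]$, and let $\DD$ be the space of Malliavin smooth functionals. For $0\le\epsilon\le1$, let $X^\epsilon$ solve
\[
\dd X^\epsilon=\epsilon^2V_0(X^\epsilon)\,\dd s+\epsilon\sum_{j\ge1}V_j(X^\epsilon)\circ\dd W^j,\qquad X^\epsilon_0=x_0 .
\]
By Brownian scaling, $X_1^\epsilon$ and its Malliavin matrix have the same law as $X_{\epsilon^2}$ and its Malliavin matrix. We use four known results.

\begin{itemize}
\item[(M1)] For a polynomial $\phi$, the variable $\phi(X_1^\epsilon,\epsilon^2)$ is a smooth $\DD$-valued function of $(\epsilon,x_0)$. Its Taylor series at $\epsilon=0$ is $\sum_I\epsilon^{\w(I)}\bar V_I\phi(o)W^I$ \cite{Wat}.
\item[(M2)] Under H\"ormander's condition, each moment of the inverse Malliavin determinant of $X_t$ is at most $Ct^{-k}$ for $t\le1$, with $C$ and $k$ depending on the moment \cite{KS}.
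\item[(M3)] If $Z_k\to Z$ in $\DD$ and the Malliavin matrix of $Z$ is almost surely invertible, then $Z$ has a density and the laws converge in total variation \cite{ABP,Nua}.
\item[(M4)] Let $Z$ and $Z'$ range over bounded subsets of $\DD$, with the inverse Malliavin determinants of $Z$ bounded in every $L^k$. Then the densities of $Z$ are uniformly bounded, and $|\E[\nabla\phi(Z)\cdot Z']|\le C\|\phi\|_\infty$ for $\phi\in C_c^\infty$ \cite[Section 2.1]{Nua}.
\end{itemize}

\subsection{Algebraic preliminaries and proof of Proposition~\ref{prop:crit}}\label{app:alg}

The \emph{grade} of a word, a bracket or a product of brackets is the pair $\gr=(\w,-\n)$. Grades are ordered lexicographically. They add under products and commutators, and the order is compatible with addition. A minimal frame is a frame of least total grade. It follows that every bracket $B$ with $\n(B)\ge1$ satisfies
\begin{equation}\label{exch}
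B(x_0)\in\operatorname{span}\{B_j(x_0):\ j\ge1,\ \gr B_j\le\gr B\}.
\end{equation}
Otherwise $B$ could replace some $B_j$ of larger grade and give a frame of smaller total grade.

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
A bracket with one noise letter is zero or equals $\pm\ad_{V_0}^{\,l}V_j$, which has weight $2l+1$. If $N=d$, every $n_j$ equals $1$. For $\n(B)\ge2$, the inequality $\gr B_j\le\gr B$ then forces $w_j<\w(B)$, so \eqref{exch} gives \eqref{crit}. Conversely, under \eqref{crit}, a frame element with at least two noise letters can be exchanged for a lighter bracket. A minimal frame therefore has no such element, and $N=d$.

Now assume constant ranks. If $N=d$ throughout the set, apply \eqref{crit} to $[\ad_{V_0}^{\,i}V_k,\ad_{V_0}^{\,j}V_l]$. It has weight $2(i+j)+2$, so it lies in $\Delta_{i+j}$. The Leibniz rule extends this to all sections. Conversely, suppose $[\Delta_i,\Delta_j]\subset\Delta_{i+j}$. Since $[V_0,\Delta_k]\subset\Delta_{k+1}$, induction shows that a bracket $B$ with $\n(B)\ge1$ and $k$ letters $V_0$ is a section of $\Delta_k$. If $\n(B)\ge2$, then $2k+1<\w(B)$, which gives \eqref{crit}.
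\end{proof}

The next lemma adapts a standard reordering argument \cite{Bel} to the two-component grade.

\begin{lemma}\label{lem:order}
Let $C_1,\dots,C_k$ be brackets of $\bar V_0,\dots,\bar V_m$. The functional $\phi\mapsto C_1\cdots C_k\phi(o)$ is a linear combination of the functionals $\phi\mapsto B^\alpha\phi(o)$ with $\gr B^\alpha\le\gr(C_1\cdots C_k)$.
\end{lemma}

\begin{proof}
Use induction on $k$, the case $k=0$ being trivial. Permuting the factors changes the product by products of $k-1$ brackets of the same total grade. So we may permute freely.

If a factor is not among $B_0,\dots,B_d$, move it to the far left, where only its value at $o$ matters. If it has no noise letter, it vanishes. Otherwise \eqref{exch} lets us replace it by a combination of fields $B_j$ of no larger grade. After at most $k$ such steps, all factors are among $B_0,\dots,B_d$. A final permutation puts them in order.
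\end{proof}

\subsection{Proof of Proposition~\ref{prop:chart}}\label{app:chart}

\emph{Step 1: the coordinates.} We have $\ell_j(o)=0$ and $B_i\ell_j(o)=\delta_{ij}$ for $0\le i,j\le d$. Hence $B^\alpha\ell^\beta(o)$ vanishes if $|\alpha|<|\beta|$, and equals $\alpha!\,\delta_{\alpha\beta}$ if $|\alpha|=|\beta|$. System \eqref{interp} is therefore triangular and invertible.

The equations with $|\alpha|\le1$ show that $y_i-\ell_i$ contains only monomials of degree at least $2$. Their weight is at most $w_i$, so they involve only $t$ and those $\ell_j$ with $w_j<w_i$. Group the coordinates by weight and update the groups in decreasing order of weight. Each update is an additive coupling layer. The last one is a shift depending only on $t$, and it can be absorbed in the affine map. This proves the claims on the form of $y$ and on its determinant.

\emph{Step 2: the limit.} If $\gr I<\gr B_i$, then Lemma~\ref{lem:order} and \eqref{interp} give $\bar V_Iy_i(o)=0$. This covers all words with $\w(I)<w_i$, and all words with $\w(I)=w_i$ and $\n(I)>n_i$. By (M1),
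\[
Y^\epsilon:=D_{\epsilon^2}^{-1}\,y(X_1^\epsilon,\epsilon^2)
\]
extends to a smooth $\DD$-valued function of $\epsilon\in[0,1]$, with $Y^0=F$. Each $F_i$ lies in the sum of the Wiener chaoses of order at most $n_i$. If $N=d$, each $w_i$ is odd, so every word in \eqref{F} has exactly one noise letter. Then $F$ is centered Gaussian.

\emph{Step 3: the leading part of $F$ has full rank.} For $h\in H$, let $h^I$ be the iterated integrals of the path $s\mapsto(s,h(s))$, and put
\[
F^*_i(h)=\sum_{\gr I=\gr B_i}\bar V_Iy_i(o)\,h^I .
\]
We claim that there are $h_0,\dots,h_d\in H$ such that
\begin{equation}\label{rank}
\Psi(u):=F^*(h_u),\qquad h_u=h_0+\sum_{j=1}^du_jh_j,\qquad\text{satisfies }\det\nabla\Psi(0)\ne0 .
\end{equation}

Work in the free associative algebra on letters $\xi_0,\dots,\xi_m$, truncated at length $\max_iw_i$. Let $c_i$ be the linear form that sends a word $I$ to $\bar V_Iy_i(o)$ if $\gr I=\gr B_i$, and to $0$ otherwise. Regard the $B_j$ as elements of this algebra. All words in $B^\alpha$ have the same grade, so \eqref{interp} gives $c_i(B^\alpha)=\delta_{\alpha,e_i}$. Consequently, for every $u\in\R^d$,
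\begin{equation}\label{onto}
c_i\bigl(e^{u_1B_1}\cdots e^{u_dB_d}e^{\xi_0}\bigr)=u_i .
\end{equation}

Suppose that a polynomial $P$ vanishes on $F^*(H)$. Let $h$ be piecewise linear, with durations $\tau_l>0$ and increments $v_l\in\R^m$. By Chen's identity,
\begin{equation}\label{chen}
F_i^*(h)=c_i\Bigl(\prod_l\exp\Bigl(\tau_l\xi_0+\sum_{j\ge1}v_{lj}\xi_j\Bigr)\Bigr).
\end{equation}
The right side is polynomial in $(\tau,v)$. So $P$ vanishes on these values for all real $\tau_l$ with $\sum_l\tau_l=1$, whatever their signs.

Chow's theorem \cite[Theorem 7.28]{FV} states that every element of the free nilpotent group is a finite product of exponentials of linear combinations of letters. Apply it to the element in \eqref{onto}. Its coefficient of $\xi_0$ is $1$, so it is a product as in \eqref{chen} with $\sum_l\tau_l=1$. Hence $P(u)=0$ for all $u$, and $P=0$.

Let $H_k$ be the finite-dimensional space of paths that are linear on each dyadic interval of length $2^{-k}$. The map $F^*$ is polynomial on $H_k$, so the polynomials vanishing on $F^*(H_k)$ form a prime ideal $\mathcal I_k$. These ideals decrease. Their intersection is zero, because $\bigcup_kH_k$ is dense in $H$ and $F^*$ is continuous. Chains of prime ideals in $\R[u_1,\dots,u_d]$ have finite length, so $\mathcal I_k=0$ for some $k$. The components of $F^*$ are thus algebraically independent on $H_k$. By the Jacobian criterion, their differential has rank $d$ at some point. This proves \eqref{rank}.

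\emph{Step 4: nondegeneracy.} Define the random map
\[
\Psi_\lambda(u)=\bigl(\lambda^{-n_i}F_i(W+\lambda h_u)\bigr)_{i=1}^d .
\]
Expanding the iterated integrals shows that $\Psi_\lambda$ is a polynomial in $u$ and $1/\lambda$ with almost surely finite coefficients. Its term of order zero in $1/\lambda$ is $\Psi$. Therefore
\begin{equation}\label{psilim}
\Psi_\lambda\to\Psi\quad\text{in }C^1_{\rm loc}(\R^d)\text{ almost surely, as }\lambda\to\infty .
\end{equation}

Let $J=\det(\partial_{h_j}F_i)_{i,j=1}^d$. Then $J(W+\lambda h_0)=\lambda^{N-d}\det\nabla\Psi_\lambda(0)$, and this is almost surely a nonzero polynomial in $\lambda$. By Fubini's theorem, it is almost surely nonzero for some fixed $\lambda$. By the Cameron-Martin theorem, $J(W)\ne0$ almost surely. So the Malliavin matrix of $F$ is almost surely invertible, and (M3) gives convergence in total variation. \qed

\subsection{Proof of Theorem~\ref{thm:vol}}\label{app:vol}

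\begin{lemma}\label{lem:vol}
There are $c_0,C_0>0$ and $\lambda_0\ge1$ such that, for all $\lambda\ge\lambda_0$ and all Borel sets $A$,
\[
|A|\le c_0\lambda^N\quad\Longrightarrow\quad\PP(F\notin A)\ge e^{-C_0\lambda^2}.
\]
\end{lemma}

\begin{proof}
Choose a closed ball $\mathcal B$ about $0$ on which $\|\nabla\Psi(0)^{-1}\nabla\Psi-I\|\le\frac14$. By \eqref{psilim}, for $\lambda\ge\lambda_0$ the event
\[
\sup_{\mathcal B}\|\nabla\Psi(0)^{-1}\nabla\Psi_\lambda-I\|\le\tfrac12
\]
has probability at least $\frac12$. On this event the map $u\mapsto F(W+\lambda h_u)$ is injective on $\mathcal B$, and its Jacobian determinant has modulus at least $c\lambda^N$. The set of $u\in\mathcal B$ mapped into $A$ then has measure at most $c_0/c$. Choose $c_0=c|\mathcal B|/2$.

Averaging over $\mathcal B$, we find $u\in\mathcal B$ with $\PP(F(W+\lambda h_u)\notin A)\ge\frac14$. The Cameron-Martin formula and the Cauchy-Schwarz inequality give
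\[
\tfrac14\le\PP(F(W+\lambda h_u)\notin A)\le e^{\lambda^2\|h_u\|_H^2/2}\,\PP(F\notin A)^{1/2}.
\]
Since $\|h_u\|_H$ is bounded on $\mathcal B$, the lemma follows.
\end{proof}

The map $D_t^{-1}y(\cdot,t)$ multiplies volumes by a constant times $t^{-Q/2}$. For small $t$, the laws of $Y^{\sqrt t}$ and $F$ are within $\delta/2$ in total variation. The lower bound in Theorem~\ref{thm:vol} follows from Lemma~\ref{lem:vol} with $e^{-C_0\lambda^2}=2\delta$.

For the upper bound, recall that $F_i$ has chaos order at most $n_i$. Hypercontractivity gives $\PP(|F_i|>C\lambda^{n_i})\le e^{-\lambda^2}/d$ for $\lambda\ge1$. Use the box $\prod_i[-C\lambda^{n_i},C\lambda^{n_i}]$ with $e^{-\lambda^2}=\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) Let $\Gamma$ be the covariance of $F$. It is also the Malliavin matrix of $F$, so it is positive definite. The Malliavin matrix $\Gamma^\epsilon$ of $Y^\epsilon$ equals $\Gamma+\mathcal O(\epsilon)$ in every $L^k$. Hence the event $\{\det\Gamma^\epsilon<\frac12\det\Gamma\}$ has probability $\mathcal O(\epsilon^k)$ for every $k$.

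Since $\det\nabla_xy$ is constant, (M2) bounds each moment of $1/\det\Gamma^\epsilon$ by a power of $1/\epsilon$. Applying the Cauchy-Schwarz inequality on the exceptional event shows that $1/\det\Gamma^\epsilon$ is bounded in every $L^k$, uniformly in $\epsilon\in[0,1]$. By (M4),
\[
\Bigl|\frac{\dd}{\dd\epsilon}\E\,\phi(Y^\epsilon)\Bigr|=\bigl|\E[\nabla\phi(Y^\epsilon)\cdot\partial_\epsilon Y^\epsilon]\bigr|\le C\|\phi\|_\infty .
\]
Integrate from $0$ to $\sqrt t$. Total variation is invariant under the bijection $D_t^{-1}y(\cdot,t)$, so $\|q_t-p_t\|_{\TV}\le C\sqrt t$. The density bound in (M4) also gives
\begin{equation}\label{sup}
\|p_t\|_\infty\le Ct^{-Q/2},\qquad 0<t\le1 .
\end{equation}

(ii) Push $q_t$ forward by $D_t^{-1}y(\cdot,t)$, and call the result $\tilde q_t$. Let $U_t$ be the image of $U$. Then $\tilde q_t$ is the image of $\gamma_1$ under a diffeomorphism $\Theta_t$, and for some $\kappa_t>0$,
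\[
\kappa_t\le|\det\nabla\Theta_t|\le\Lambda\kappa_t\quad\text{on }\Theta_t^{-1}(U_t).
\]
Write $\mathcal E(t)=\|q_t-p_t\|_{\TV}$. By Proposition~\ref{prop:chart}, the law of $F$ is within $\mathcal E(t)+o(1)$ of $\tilde q_t$. Also $\PP(F\notin U_t)=\PP(X_t\notin U)+o(1)=o(1)$.

It suffices to consider small $t$ with $\mathcal E(t)\le\frac14$. Fix a ball $\mathcal B'$ with $\PP(F\in\mathcal B')\ge\frac34$. Then $\tilde q_t$ gives mass at least $\frac14$ to $\mathcal B'\cap U_t$, while $\tilde q_t\le1/\kappa_t$ on $U_t$. So $\kappa_t\le4|\mathcal B'|$.

Choose $C_1$ such that $\gamma_1$ has mass at most $\frac12e^{-C_0\lambda^2}$ outside $\{|z|\le C_1\lambda\}$ for all $\lambda\ge1$. Put
\[
A=\Theta_t(\{|z|\le C_1\lambda\})\cap U_t .
\]
Then
\[
|A|\le C_2\Lambda\lambda^d,\qquad \PP(F\notin A)\le\mathcal E(t)+\tfrac12e^{-C_0\lambda^2}+o(1).
\]
Take $\lambda=C_3\Lambda^{1/(N-d)}$, where $C_3\ge\lambda_0$ is so large that $C_2\Lambda\lambda^d\le c_0\lambda^N$. Lemma~\ref{lem:vol} gives $\mathcal E(t)\ge\frac12e^{-C_0\lambda^2}-o(1)$. None of the constants depends on $U$, $\Lambda$ or the flows, so \eqref{floor} follows.

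A regular flow has distortion at most $2$ on some neighborhood of $x_0$ for all small $t$. We may therefore take $c_*=\exp(-C\,2^{2/(N-d)})$. \qed

\subsection{Proof of Theorem~\ref{thm:op}}\label{app:op}

With the frame fixed, the coefficients of $y$ are smooth in $x_0$. Hence $Y^\epsilon$ is a smooth $\DD$-valued function of $(\epsilon,x_0)$. Its Malliavin matrix is almost surely invertible for every parameter value, by Proposition~\ref{prop:chart} and (M2). By (M3), its density $\rho_\epsilon$ is a continuous $L^1$-valued function on $[0,1]\times\Omega_0$, so these densities form a compact subset of $L^1$.

Given $\delta>0$, we can therefore choose $\eta>0$ with $\|\rho_\epsilon*\gamma_\eta-\rho_\epsilon\|_{\TV}\le\delta$ for all parameters. The density $(\rho_\epsilon*\gamma_\eta)(z)=\E\,\gamma_\eta(z-Y^\epsilon)$ is positive. Its marginals and conditional distribution functions are smooth in $(z,x_0,\epsilon)$. Its KR map to $\gamma_1$ is thus a smooth family of diffeomorphisms, which defines a dilated flow with $\Err\le\delta$. This proves (ii).

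Suppose $N=d$, so that $\rho_0$ is Gaussian. Choose $\tau$ with $\|\rho_{\sqrt t}-\rho_0\|_{\TV}\le\delta$ for all $t\le2\tau$ and $x_0\in\Omega_0$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ for $t\le\tau$ and to $1$ for $t\ge2\tau$. Let $K$ be the KR map from
\[
(1-\chi(t))\rho_0+\chi(t)\,\rho_{\sqrt t}*\gamma_\eta
\]
to $\rho_0$. It is the identity for $t\le\tau$. So $T=D_tK(D_t^{-1}y)$ equals $y$ for $t\le\tau$, and it is smooth up to $t=0$. With base $\mathcal N(\cdot;0,D_t\Gamma D_t)$, it defines a regular flow with $\Err\le\delta$. If $N>d$, apply Theorem~\ref{thm:main}(ii) at any point of $\Omega_0$. \qed

\section{Proof of Theorem~\ref{thm:KR}}\label{app:KR}

Let $S=S_d$ be the squared Riemannian distance from $x_0$ to $x$. We use two classical facts about uniformly elliptic diffusions.

\begin{itemize}
\item[(H1)] Off the cut locus, $p=(2\pi t)^{-d/2}e^{-S/2t}A(x,x_0,t)$, where $S$ is smooth and $A$ is positive and smooth up to $t=0$ \cite{Mol,BA}. This applies near the diagonal, and everywhere if $a$ is constant.
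\item[(H2)] For $t\le1$, each derivative of $p$ in $(x,x_0,t)$ is at most $Ct^{-k}e^{-c|x-x_0|^2/t}$ \cite{KS}. By interpolation with the bound on $p$ itself, $c>0$ can be taken independent of the derivative.
\end{itemize}

Since $p>0$, (H2) shows that $T$ is smooth for $t>0$. We work locally in $x_0$ and near $t=0$.

Call a function defined for $t>0$ \emph{negligible} if, for one $\kappa>0$, it and all its derivatives are $\mathcal O(e^{-\kappa/t})$. It then extends smoothly by zero to $t=0$. It remains negligible when multiplied by a power of $t$, or by $e^{\psi/2t}$ for a smooth function $\psi\le\kappa$.

We also use the following fact. If $\psi(u,t)$ is smooth and compactly supported in $u$, and $Z$ is standard Gaussian, then $\E\,\psi(u+\sqrt sZ,t)$ is smooth for $s\ge0$. This holds because it solves the heat equation in $(u,s)$.

\emph{Step 1: the map $R$.} The function $S_k$ is the minimum of $S$ over $x_{k+1},\dots,x_d$, and $S_0=0$. Now $S$ is comparable to $|x-x_0|^2$ and has a positive definite Hessian at $x_0$. So near the diagonal the minimizers are unique, nondegenerate and smooth.

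As a function of $x_k$, the difference $S_k-S_{k-1}$ has a nondegenerate minimum, equal to $0$, at a point $\zeta_k(x_1,\dots,x_{k-1})$. By Taylor's formula it equals $(x_k-\zeta_k)^2\beta_k$, with $\beta_k$ smooth and positive. Put $R_k=(x_k-\zeta_k)\sqrt{\beta_k}$. Then $R$ is a smooth increasing triangular diffeomorphism near $x_0$, and $S_k=R_1^2+\dots+R_k^2$.

\emph{Step 2: marginals.} Let $p^{(k)}$ be the density of the first $k$ coordinates, with $p^{(0)}=1$. Insert a cutoff near $x_0$ in the integral that defines $p^{(k)}$. By (H2), the discarded part is negligible. In the remaining part, use $R_{k+1},\dots,R_d$ as integration variables. The result is
\[
(2\pi t)^{-k/2}e^{-S_k/2t}\,\E\,\psi(\sqrt tZ,t).
\]
Here $\psi$ is smooth in all variables and parameters, compactly supported in its first argument, and positive where that argument vanishes. Shrink the neighborhood so that $S_k$ is small, and absorb the negligible part. We obtain
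\[
p^{(k)}=(2\pi t)^{-k/2}e^{-S_k/2t}A_k,
\]
with $A_k$ positive and smooth up to $t=0$.

\emph{Step 3: conditional distribution functions.} Treat $x_1,\dots,x_{k-1}$ and $x_0$ as parameters, and use $u=R_k$ in place of $x_k$. Near $u=0$, the conditional density of $u$ is $\gamma_t(u)c(u,t)$, where $c=A_k/(A_{k-1}\partial_kR_k)$ is smooth and positive. Multiply $c$ by a cutoff in $u$ that equals $1$ near $0$, and keep the name $c$.

By (H2) and Step 2, the conditional mass removed on each side is negligible once $S_{k-1}$ is small. Hence $\bar c(t)=\int\gamma_tc\,\dd u$ differs from $1$ by a negligible function. In particular $c(0,0)=1$. Near $u=0$, the conditional distribution function $\mathcal C_k$ differs from $\int_{-\infty}^u\gamma_tc$ by a negligible function.

By Mehler's formula, the Stein equation $t\,\partial_uv-uv=c-\bar c$ has the bounded solution
\[
v(u,t)=-\int_0^1\E\,(\partial_uc)\bigl(\theta u+\sqrt{t(1-\theta^2)}\,Z,\ t\bigr)\,\dd\theta .
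\]
This function is smooth up to $t=0$, and $\int_{-\infty}^u\gamma_t(c-\bar c)=t\gamma_t(u)v(u,t)$. Let $\Phi$ be the standard normal distribution function. For small $|u|$, a negligible function divided by $t\gamma_t(u)$ is still negligible. Therefore
\begin{equation}\label{cdf}
\mathcal C_k=\Phi(u/\sqrt t)+t\gamma_t(u)\,\tilde v(u,t),
\end{equation}
where $\tilde v$ is smooth up to $t=0$ and $\tilde v(u,0)=(1-c(u,0))/u$.

\emph{Step 4: inversion.} The KR map $K$ from $p_t$ to $\gamma_t$ is defined by $\Phi(K_k/\sqrt t)=\mathcal C_k$. Write $K_k=u+tz$. We have the identity
\[
\Phi\Bigl(\frac{u+tz}{\sqrt t}\Bigr)-\Phi\Bigl(\frac u{\sqrt t}\Bigr)=t\gamma_t(u)\int_0^ze^{-u\sigma-t\sigma^2/2}\,\dd\sigma .
\]
So \eqref{cdf} turns the definition of $K_k$ into
\[
\int_0^ze^{-u\sigma-t\sigma^2/2}\,\dd\sigma=\tilde v(u,t).
\]
The left side is smooth up to $t=0$, and its derivative in $z$ is positive. At $t=0$ the equation has the solution $z=-u^{-1}\log c(u,0)$, extended by continuity to $u=0$. By monotonicity and the implicit function theorem, $z$ is smooth up to $t=0$, jointly with the parameters. Thus $K-R$ is $t$ times a smooth function.

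Let $L_t$ be the Cholesky factor of $\Sigma_t/t$. It is smooth up to $t=0$, with $L_0=L$. By uniqueness of the KR map, $T=b_t+L_tK$. This proves (i).

If $a$ is constant, then $R=L^{-1}(x-x_0)$ and (H1) holds everywhere. The cutoffs may then have arbitrarily large radii, which by (H2) makes $\kappa$ arbitrarily large. The argument applies on every compact set, and $T(x;x_0,0)=x$. This proves (ii).

For (iii), apply $-2t\log$ to both sides of the change of variables formula and let $t\to0$. By (H1),
\[
S(x,x_0)=(x-x_0)^\top a(x_0)^{-1}(x-x_0)
\]
for nearby points $x,x_0\in O$. So the point $x_0+\theta(x-x_0)$ is at distance $\theta\sqrt S$ from $x_0$. By symmetry of $S$, it is at distance $(1-\theta)\sqrt S$ from $x$. Straight segments are therefore geodesics of constant speed. The Christoffel symbols vanish, so $a$ is constant on $O$. \qed

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}

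(i) Assume that $\mathcal J=\mathcal J_s(q)$ is finite, and let $P_t$ be the Markov semigroup of \eqref{sde}. Since $\mathcal L^*1$ is bounded, $P_t$ is bounded on $L^2(\R^d)$, uniformly for $t\le1$.

For $\phi\in C_c^\infty$, test the equation for $q$ against $P_{t-\sigma}\phi$ over $\sigma\in[t/2,t]$. This test function has bounded derivatives and each $q_\sigma$ has mass one, so spatial cutoffs can be removed. We obtain
\[
p_t-q_t=P^*_{t/2}(p_{t/2}-q_{t/2})-E_t,
\]
where
\[
\|E_t\|_{L^2}\le C\int_{t/2}^t\|r(\cdot,\sigma)\|_{L^2}\,\dd\sigma\le Ct^{(1-s)/2-Q/4}\mathcal J^{1/2}.
\]

For $\lambda>0$, let $A=\{x:|D_t^{-1}y(x,t)|\le\lambda\}$. Then $|A|=C\lambda^dt^{Q/2}$. Since $Y^\epsilon$ has bounded moments, $\PP(X_t\notin A)\le C_k\lambda^{-k}$ for every $k>0$.

Both densities have mass one, so $\mathcal E(t):=\|q_t-p_t\|_{\TV}=\int(p_t-q_t)_+$. Outside $A$, nonnegativity of $q$ gives $(p_t-q_t)_+\le p_t$. Inside $A$, use the formula for $p_t-q_t$ and the fact that $P^*_{t/2}$ preserves positivity and mass. This gives
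\[
\mathcal E(t)\le\mathcal E(t/2)+C_k\lambda^{-k}+C\lambda^{d/2}\bigl(t^{1-s}\mathcal J\bigr)^{1/2}.
\]
Choose $k$ with $k/(2k+d)=\nu$ and optimize over $\lambda$. Then
\[
\mathcal E(t)\le\mathcal E(t/2)+C(t^{1-s}\mathcal J)^\nu .
\]
Iterate this inequality. The resulting series converges because $s<1$, and $\mathcal E(2^{-j}t)\to0$ by admissibility.

(ii) Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Put
\[
\chi_n(t)=\chi\bigl(n^{-1}\log(t/\tau)\bigr),\qquad q=(1-\chi_n)p+\chi_n\tilde p .
\]
Then $q=p$ near $t=0$, so $q$ is admissible, and $q=\tilde p$ for $t\ge\tau$. Its residual is $r=\chi_n'(\tilde p-p)$. The densities $p_t$ and $\tilde p_t$ have mass one. Both are at most $Ct^{-Q/2}$, by \eqref{sup} and the boundedness of $\tilde p$. Hence, for $s\ge1$,
\[
\mathcal J_s(q)\le C\int_0^1t^s\chi_n'(t)^2\,\dd t\le\frac Cn\int_{\R}(\chi')^2\longrightarrow0
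\]
as $n\to\infty$. \qed

\begin{thebibliography}{99}\small
\bibitem{TWL} K. Tang, X. Wan and Q. Liao. Adaptive deep density approximation for Fokker-Planck equations. \emph{J. Comput. Phys.} 457, 2022.
\bibitem{FZZ} X. Feng, L. Zeng and T. Zhou. Solving time dependent Fokker-Planck equations via temporal normalizing flow. \emph{Commun. Comput. Phys.} 32, 2022.
\bibitem{SN} R. Saporiti and F. Nobile. Neural Galerkin normalizing flow for transition probability density functions of diffusion models. arXiv:2603.18907.
\bibitem{source} L. Zeng, X. Wan, Y. Wang, F. Nobile and T. Zhou. A transition-density-based operator learning method for Fokker-Planck equations with various initial distributions. arXiv:2606.09434.
\bibitem{AS} Y. A\"it-Sahalia. Closed-form likelihood expansions for multivariate diffusions. \emph{Ann. Statist.} 36, 2008.
\bibitem{IB} Y. Iguchi and A. Beskos. A closed-form transition density expansion for elliptic and hypo-elliptic SDEs. arXiv:2502.07047.
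\bibitem{DM} F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. \emph{J. Funct. Anal.} 259, 2010.
\bibitem{Pig} P. Pigato. Density estimates and short-time asymptotics for a hypoelliptic diffusion process. \emph{Stochastic Process. Appl.} 145, 2022.
\bibitem{CHT} Y. Colin de Verdi\`ere, L. Hillairet and E. Tr\'elat. Small-time asymptotics of hypoelliptic heat kernels near the diagonal, nilpotentization and related results. arXiv:2004.06461.
\bibitem{Per} P. Perruchaud. Small time expansion for a strictly hypoelliptic kernel. arXiv:2301.06904.
\bibitem{FH} J. F\"oldes and D. P. Herzog. Small-time asymptotics for hypoelliptic diffusions. arXiv:2412.11323.
\bibitem{Dra} F. Draxler, S. Wahl, C. Schn\"orr and U. K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578.
\bibitem{Jai} P. Jaini, I. Kobyzev, Y. Yu and M. Brubaker. Tails of Lipschitz triangular flows. arXiv:1907.04481.
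\bibitem{Bel} A. Bella\"iche. The tangent space in sub-Riemannian geometry. In \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996.
\bibitem{BS} R. M. Bianchini and G. Stefani. Graded approximations and controllability along a trajectory. \emph{SIAM J. Control Optim.} 28, 1990.
\bibitem{BG} P. J. Bickel and J. K. Ghosh. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Ann. Statist.} 18, 1990.
\bibitem{Tem} N. M. Temme. The uniform asymptotic expansion of a class of integrals related to cumulative distribution functions. \emph{SIAM J. Math. Anal.} 13, 1982.
\bibitem{Dav} A. M. Davie. Pathwise approximation of stochastic differential equations using coupling. Preprint, University of Edinburgh.
\bibitem{JR} B. Jakubczyk and W. Respondek. On linearization of control systems. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.} 28, 1980.
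\bibitem{Wat} S. Watanabe. Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1987.
\bibitem{KS} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 32, 1985.
\bibitem{ABP} D. E. Alexandrova, V. I. Bogachev and A. Yu. Pilipenko. On the convergence of induced measures in variation. \emph{Sb. Math.} 190, 1999.
\bibitem{Nua} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{FV} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem{Mol} S. A. Molchanov. Diffusion processes and Riemannian geometry. \emph{Russian Math. Surveys} 30, 1975.
\bibitem{BA} G. Ben Arous. D\'eveloppement asymptotique du noyau de la chaleur hypoelliptique hors du cut-locus. \emph{Ann. Sci. \'Ecole Norm. Sup.} 21, 1988.
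\end{thebibliography}

\end{document}
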